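# Stepwise Spline Basis Selection in Mildly Ill-Posed Functional Linear Regression: A Sharp Threshold for the Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting $k$ out of $J$ equally spaced B-splines in a functional linear model with functional response, Gaussian noise, and a Gaussian covariate whose covariance has Sobolev order $\nu>1/2$. The design has condition number of order $J^{2\nu}$. We show that the $\ell_0$-penalized least squares criterion nevertheless has no poor sparse local minimum, provided that a step may delete one basis function or add up to $d>\nu+1/2$ of them. Let the penalty be a large constant times the noise level, and let $n\gtrsim k\log J$. Then, with high probability, every local minimum of size at most $cn/\log J$ uses $O(k)$ basis functions and attains the prediction rate of exhaustive search, with constants free of $J$. A set with the same guarantees is found in polynomial time for fixed $d$. For stationary covariates the conclusion fails whenever $d\le\nu+1/2$, which includes classical stepwise regression. The positive result extends, with a larger $d$, to knots chosen among arbitrary candidate positions. It also holds with $d=2$ for every Gaussian design with a diagonally dominant precision matrix, such as a free field on an unknown graph.

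**Keywords:** Functional linear regression, basis selection, knot selection, stepwise regression, ill-conditioned design

## 1. Introduction

Let a random curve $Y$ depend on a random curve $X$ according to

$$Y(t)=\mu_Y(t)+\int_0^1\alpha(s,t)\{X(s)-\mu_X(s)\}\,ds+\epsilon(t),\qquad t\in[0,1].\tag{1.1}$$

Han and Shin consider surfaces that involve few members of two given systems,

$$\alpha(s,t)=\sum_{j\in K}\phi_j(s)a_j(t),\qquad a_j=\sum_{m\in M}a_j^m\psi_m .\tag{1.2}$$

They estimate first $K$ and then $M$ by group penalties, and they point out that for splines this is a form of knot selection.

Their conditions for the first step involve the condition number of the covariance of the scores $\langle X,\phi_j\rangle$, $j\le J$, and their rate involves its smallest eigenvalue. Both degenerate for functional data. If $X$ has Sobolev order $\nu$ and the $\phi_j$ are B-splines, the condition number is of order $J^{2\nu}$. It is already of order $J^{2\nu-1}$ for a bounded number of adjacent B-splines, so restricted eigenvalue conditions fail too. In their simulations, the false selections fall next to the true B-splines.

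Exhaustive search over subsets predicts at the rate $k\log J/n$, where $k=|K|$, for any design (Raskutti et al., 2011). It examines about $J^k$ models. We ask whether a feasible procedure can match this rate in (1.1) while selecting only $O(k)$ of the given functions.

The general theory is discouraging. Sparse approximation is hard even when many extra variables are allowed (Foster et al., 2015). For some designs, every separable penalty has local minima with error of order $n^{-1/2}$ (Zhang et al., 2017). Guarantees for stepwise and local search methods deteriorate with a restricted condition number or a submodularity ratio (Das and Kempe, 2011; Zhang, 2011; Axiotis and Sviridenko, 2021). Under a small-set expansion hypothesis, the dependence of the model size on the restricted condition number cannot be reduced to a sublinear power (Lin et al., 2026).

The closest positive results use special structure. Das and Kempe (2008) treat banded, tree-structured and exactly exponential covariances by dynamic programming. Kelner et al. (2021) precondition the lasso when the covariates are Markov with respect to a known graph of small treewidth. Kelner et al. (2020) regress one node of a walk-summable graphical model on the others. Chandrasekaran et al. (2025) allow any design but take the support to be random. The covariates considered here need not be Markov, their covariance is unknown, and the support is arbitrary. Passing to a wavelet basis can repair the conditioning, but it does not select $O(k)$ of the given functions.

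In this paper we analyze stepwise regression in which a step deletes one function or adds up to $d$ functions. Local minima with respect to moves of several variables have been used before, for example by Hazimeh and Mazumder (2020). We assume Gaussian $X$ and $\epsilon$, a penalty above the noise level, and $n\gtrsim k\log J$, and we prove the following.

- For equally spaced B-splines and $d>\nu+1/2$, every local minimum of size at most $cn/\log J$ obeys the oracle inequality of exhaustive search, up to a constant. The constant does not depend on $J$, $k$ or the coefficients. No separation of the active functions is needed.
- For stationary $X$ this is false when $d\le\nu+1/2$.
- The oracle inequality also holds for knots at arbitrary positions, with a larger $d$. It holds with $d=2$ for all diagonally dominant precision matrices, whatever their treewidth.

The reason is that the *inverse* covariance of any subset of the scores is equivalent to a sum of squares of sparse linear forms, with constants that do not depend on the subset. For integer $\nu$ this comes from classical spline theory (de Boor, 1975). For other $\nu$ we combine de Boor's local dual functions with the contraction property of Dirichlet forms. The exact value of $d$ comes from a uniform version of the screening effect in kriging (compare Stein, 2002).

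Section 2 describes the procedure and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses their limits.

## 2. Methodology

Let $(Y_i,X_i)$, $i\le n$, be independent observations from (1.1), and let $\phi_1,\dots,\phi_J$, $J\ge2$, be the candidate functions. For an array $W=(W_1,\dots,W_n)$ of functions in $L^2[0,1]$, put $\|W\|^2=\sum_i\|W_i\|^2$. Matrices act on arrays by forming linear combinations.

Let $\mathbf Y=(Y_i-\bar Y)_{i\le n}$, and let $Z$ be the $n\times J$ matrix with entries $\langle X_i-\bar X,\phi_j\rangle$. For $S\subset\{1,\dots,J\}$, let $P_S$ be the projection onto the span of the columns $Z_S$. The least squares coefficients on $S$ are denoted by $\hat a_j^S\in L^2[0,1]$, with $\hat a^S_j=0$ for $j\notin S$. The fitted surface is $\hat\alpha_S(s,t)=\sum_j\phi_j(s)\hat a^S_j(t)$.

### 2.1. Penalized criterion and stable sets

Consider the criterion

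$$Q_\lambda(S)=\|\mathbf Y-P_S\mathbf Y\|^2+\lambda|S|.\tag{2.1}$$

A *step of order $d$* adds at most $d$ indices to $S$, or deletes one. We call $S$ *stable* if no such step lowers $Q_\lambda$ by more than $\lambda/2$. Every local minimum of $Q_\lambda$ is stable. Classical stepwise regression has $d=1$.

### 2.2. Two-step procedure

The first step selects $K$ by continuation in the penalty. Let $L\ge0$ be the least integer with $2^L\lambda\ge\|\mathbf Y\|^2$. The empty set is stable for the penalty $2^L\lambda$, and we start from it. For $\lambda'=2^{L-1}\lambda,\dots,\lambda$ in turn, we take steps that lower $Q_{\lambda'}$ by more than $\lambda'/2$ until none is left. Call the result $\widehat K$.

The second step selects $M$. Let $\psi_1,\dots,\psi_{J_M}$ be linearly independent, and let $\tilde\psi_m$ be the dual basis of their span. Put

$$\widehat M=\big\{m:\ \|P_{\widehat K}\langle\mathbf Y,\tilde\psi_m\rangle\|^2>\lambda|\widehat K|\,\|\tilde\psi_m\|^2\big\},\tag{2.2}$$

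and refit by least squares on $\widehat K\times\widehat M$.

## 3. Theory

Let $\Sigma$ be the covariance matrix of the scores $\zeta_j=\langle X,\phi_j\rangle$. The prediction loss is

$$\|\beta\|_X^2=\mathbb E\Big\|\int_0^1\beta(s,\cdot)\{X(s)-\mu_X(s)\}\,ds\Big\|^2 .$$

Let $H^\mu$ be the Sobolev space on $\mathbb R$, with $\|f\|_\mu^2=(2\pi)^{-1}\int|\hat f(\omega)|^2(1+\omega^2)^\mu\,d\omega$. We use the following conditions.

**(C1)** $X$ and $\epsilon$ are independent Gaussian elements of $L^2[0,1]$, and $\mathbb E\epsilon=0$. The covariance of $\epsilon$ has trace $\sigma_0^2>0$ and largest eigenvalue $\sigma_1^2$.

**(C2)** For some $\nu>1/2$ and $c_1,c_2>0$, and all $g\in L^2[0,1]$ extended by zero,
$$c_1\|g\|_{-\nu}^2\le\operatorname{Var}\langle X,g\rangle\le c_2\|g\|_{-\nu}^2.$$

Condition (C2) is the usual link condition for a mildly ill-posed problem. It holds for every stationary process with spectral density comparable to $(1+\omega^2)^{-\nu}$, such as the Matérn processes. It does not require stationarity.

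We treat three settings, each with a critical order $d_*$. In the first two, $q\ge1$ is the order of the splines.

**(B1)** *B-splines.* (C2) holds, and the $\phi_j$ are the B-splines of order $q$ with simple knots on the grid of mesh $h=1/(J+q-1)$ and support in $[0,1]$. Here $d_*$ is the least integer greater than $\nu+1/2$.

**(B2)** *Arbitrary knots.* (C2) holds, and $\phi_j(s)=(s-\tau_j)_+^{q-1}$ for any $0\le\tau_1<\dots<\tau_J<1$. Here $d_*$ is the least integer greater than $\nu+q+1/2$.

**(B3)** *Diagonally dominant precision.* $\Sigma$ is invertible, and $\Sigma^{-1}$ is diagonally dominant after a rescaling of the $\phi_j$. Here $d_*=2$.

Setting (B3) contains all nondegenerate Gauss–Markov chains. It also contains all Gaussian vectors with nonnegative partial correlations, including free fields on arbitrary weighted graphs.

Constants $c$ and $C$ depend only on $d,\nu,q,c_1,c_2$, and in (B3) only on $d$. Fix $\delta\in(0,1/6)$ and put

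$$\lambda_0=2\sigma_0^2+4\sigma_1^2\log(J/\delta),\qquad N=\lfloor c_0\,n/\log(J/\delta)\rfloor,$$

where $c_0$ is a small universal constant. We assume $N\ge1$.

**Theorem 1.** *Assume (C1) and one of (B1)–(B3), and let $d\ge d_*$. Let $\alpha$ be any square integrable surface. Fix any $\alpha^\circ(s,t)=\sum_{j\in K}\phi_j(s)a_j(t)$ with $a_j\in L^2[0,1]$ and $k=|K|\le N$, and put $b=\|\alpha-\alpha^\circ\|_X$. With probability at least $1-6\delta$, for all $\lambda\ge C\lambda_0$, every stable set $S$ with $|S|\le N$ satisfies*

$$|S\setminus K|\le C\Big(|K\setminus S|+\frac{nb^2}{\lambda}\Big),\qquad\|\hat\alpha_S-\alpha\|_X^2\le C\Big(b^2+\frac{k\lambda}{n}\Big).\tag{3.1}$$

**Theorem 2.** *In the setting of Theorem 1, let $\lambda\ge C\lambda_0$ and suppose that $\bar k=k+nb^2/\lambda\le N/C$. On the same event, the first step of Section 2.2 visits only sets of size at most $C\bar k$. It uses at most $C(\bar k+1)(L+1)J^d$ least squares fits, and $\widehat K$ satisfies (3.1).*

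Under (1.2) we may take $b=0$. For $\lambda\asymp\lambda_0$, the procedure then selects $O(k)$ functions and has loss

$$O\big(k\{\sigma_0^2+\sigma_1^2\log(J/\delta)\}/n\big).\tag{3.2}$$

The first inequality in (3.1) also shows that a false function is selected only if a true one is missed. In (B2), the second inequality compares the procedure with the best approximation of $\alpha$ by $k$ of the truncated powers.

For fixed $\delta$, the rate (3.2) is minimax in (B1) over surfaces with $k$ nonzero functions $a_j\in L^2[0,1]$, when $\lceil\nu\rceil<k\le\min(\sqrt J,N/C)$. The term $k\sigma_0^2/n$ is incurred even if $K$ is known. For the other term, take differences of order $\lceil\nu\rceil$ of the scores over disjoint blocks. By (4.7) below, these form a well-conditioned design with order $J$ regressors. The usual lower bound for sparse regression (Raskutti et al., 2011) then applies along the leading eigenfunction of the noise.

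When the coefficients are large enough to be detected, the procedure returns the oracle estimator.

**Corollary 3.** *Assume the conditions of Theorem 2, with $\alpha=\alpha^\circ$ of the form (1.2) and $M\subset\{1,\dots,J_M\}$. If*
$$n\|a_j\|^2\ge C\lambda\,[\Sigma^{-1}]_{jj}\quad\text{for all }j\in K,$$
*then on the same event $K$ is the only stable set of size at most $N$. Write $\mathbf a^m=(a_j^m)_{j\in K}$. If also*
$$n\,(\mathbf a^m)^\top\Sigma_{KK}\,\mathbf a^m\ge Ck\lambda\|\tilde\psi_m\|^2\quad\text{for all }m\in M,$$
*then $\widehat M=M$, and the final estimator equals least squares with $K$ and $M$ known.*

The next result shows that $d_*$ cannot be lowered in (B1).

**Theorem 4.** *Assume (C1) and (B1), with $X$ stationary and its spectral density comparable to $(1+\omega^2)^{-\nu}$. Let $1\le d\le\nu+1/2$, $N\ge d$, $J>\lceil2\nu\rceil$ and $\lambda\ge4\lambda_0$. Put*

$$G=\begin{cases}J^{2\nu+1-2d},&d<\nu+1/2,\\ \log J,&d=\nu+1/2.\end{cases}$$

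*There is a surface (1.2) with $|K|=\lceil2\nu\rceil+1$, $|M|=1$ and*
$$\|\alpha\|_X^2=c\min(G,N)\,\lambda/n$$
*for which, with probability at least $1-5\delta$, the empty set is a local minimum of $Q_{\lambda'}$ for every $\lambda'\ge\lambda$. Here $c$ may also depend on the bounds for the spectral density.*

In that case the procedure returns zero. Its loss exceeds the bound in (3.1) by a factor of order $\min(G,N)$, which is unbounded.

The positive results rest on a property of $\Sigma$. For an index set $U$, let $\Omega^U$ be $(\Sigma_{UU})^{-1}$, padded with zeros. For an array $F=(F_j)$ with entries in a Hilbert space, put

$$\|F\|_U^2=\sum_{i,j}\Omega^U_{ij}\langle F_i,F_j\rangle.$$

Consider two conditions on $U$, with an order $d$ and a constant $\kappa\ge1$.

**(L1)** $\Omega^U\preceq\kappa\operatorname{diag}(\Omega^U)$.

**(L2)** For every $S\subset U$ and every $F$ that vanishes on $S$,
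$$\|F\|_U^2\le\kappa\,|U\setminus S|\max_{T\subset U\setminus S,\ |T|\le d}\|F\|_{S\cup T}^2 .$$

Condition (L1) controls deletions. Condition (L2) controls additions, and it is an order-$d$ analogue of the submodularity ratio of Das and Kempe (2011).

**Theorem 5.** *In each of (B1)–(B3), conditions (L1) and (L2) hold for all $U$, with $d=d_*$ and $\kappa=C$.*

## 4. Proofs

### 4.1. Algebraic preliminaries

We use standard facts about block inverses. If $S\subset U$, then $\Omega^U-\Omega^S$ is positive semidefinite of rank $|U\setminus S|$. In particular,

$$\Omega^{U\setminus j}=\Omega^U-\Omega^Ue_je_j^\top\Omega^U/\Omega^U_{jj}.\tag{4.1}$$

Say that a matrix has *width $d$* if it is a sum of matrices $uu^\top$ in which each $u$ has at most $d$ nonzero entries. This is factor width at most $d$ in the sense of Boman et al. (2005). Part (c) below is standard, and the trace argument in part (b) is the one behind Foster's theorem for electrical networks.

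**Lemma 6.**

*(a) Conditions (L1) and (L2) are unaffected by rescaling the variables. If $c'\Sigma_{UU}\preceq\Sigma'_{UU}\preceq c''\Sigma_{UU}$, they pass from $\Sigma$ to $\Sigma'$ with constant $\kappa c''/c'$.*

*(b) If $W$ has width $d$ and $\Omega^U\preceq W\preceq\kappa\Omega^U$, then (L1) and (L2) hold on $U$ with constant $d\kappa$.*

*(c) A positive definite matrix has width 2 if it is diagonally dominant, or if its off-diagonal entries are nonpositive.*

*Proof.* Part (a) holds because the inequalities pass to principal submatrices and are reversed by inversion.

For (b), write $W=\sum_lu_lu_l^\top$. The Cauchy–Schwarz inequality gives $u_lu_l^\top\preceq d\operatorname{diag}(u_lu_l^\top)$, and (L1) follows.

Let $V=U\setminus S$, and let $\Gamma=(\Omega^U_{VV})^{-1}$ be the conditional covariance on $V$ given $S$. If $F$ vanishes on $S$, then $\|F\|^2_{S\cup T}$ is the quadratic form of $(\Gamma_{TT})^{-1}$ at $F_T$. Let $v_l$ be the restriction of $u_l$ to $V$, and let $T_l$ be its support. Then

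$$\|F\|_U^2\le\sum_l\|v_l^\top F\|^2\le\sum_l(v_l^\top\Gamma v_l)\,\|F\|_{S\cup T_l}^2 .$$

Since $\sum_lv_l^\top\Gamma v_l=\operatorname{tr}(\Gamma W_{VV})\le\kappa|V|$, this proves (L2).

For (c), a diagonally dominant $W$ is a nonnegative diagonal matrix plus the terms $|W_{ij}|(e_i\pm e_j)(e_i\pm e_j)^\top$, $i<j$. If the off-diagonal entries are nonpositive, then $W^{-1}$ is entrywise nonnegative. So $x=W^{-1}\mathbf 1$ has positive entries, and $\operatorname{diag}(x)W\operatorname{diag}(x)$ is diagonally dominant. ∎

### 4.2. Interpolation in Sobolev spaces

Fix $\mu>1/2$. In this subsection the indices are points of $[0,1]$, and $\Sigma$ is the Gram matrix of the evaluation functionals $\mathrm{ev}_t$ on $H^\mu$. For real $F$ we then have

$$\|F\|_U=\min\{\|f\|_\mu:\ f=F\text{ on }U\}.$$

All constants depend only on $\mu$. We write $r=\lfloor\mu\rfloor$, and $f[T]$ for the divided difference of $f$ on $T$.

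We use three classical facts (Triebel, 1983; de Boor, 2001).

1. If $\mu-1/2$ is not an integer, $H^\mu$ embeds in the Hölder space of order $\mu-1/2$.
2. Let $\gamma=\mu-r$ and
$$\mathcal E(g)=\int_0^1g^2+\int_0^1\!\!\int_0^1\frac{\{g(x)-g(y)\}^2}{|x-y|^{1+2\gamma}}\,dx\,dy,$$
where the double integral is omitted if $\gamma=0$. The squared restriction norm of $H^\mu$ on $[0,1]$ is equivalent to $\sum_{i<r}\|f^{(i)}\|_{L^2[0,1]}^2+\mathcal E(f^{(r)})$.
3. If $T$ has $r+1\ge2$ points and diameter $\ell$, then $r!f[T]=\int B_Tf^{(r)}$. Here the B-spline $B_T$ is a probability density on the convex hull of $T$, and $B_T\le r/\ell$.

**Proposition 7.** *For every finite $U\subset[0,1]$ there is a matrix $W$ of width $2r+2$ with $\Omega^U\preceq W\preceq C\Omega^U$.*

*Proof.* Suppose that a positive definite quadratic form $\mathcal R$ satisfies $\mathcal R(|z|)\le\mathcal R(z)$, with absolute values taken entrywise. Taking $z=e_i-e_j$ shows that its off-diagonal entries are nonpositive. So it has width 2, by Lemma 6(c).

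If $r=0$, apply this to $\mathcal R(F)=\min\{\mathcal E(g):g=F\text{ on }U\}$, using $\mathcal E(|g|)\le\mathcal E(g)$.

Now let $r\ge1$ and $U=\{t_1<\dots<t_u\}$. We may assume $u>r$, since otherwise $W=\Omega^U$ will do. For $i\le u-r$, let $I_i=[t_i,t_{i+r}]$ have length $\ell_i$, and let $B_i$ be the B-spline with knots $t_i,\dots,t_{i+r}$. Each point is interior to at most $r$ of the $I_i$. Put

$$z_i(F)=r!\,F[t_i,\dots,t_{i+r}],\qquad\mathcal Q(z)=\min\Big\{\mathcal E(g):\int B_i\,g=z_i\text{ for all }i\Big\}.$$

*Reduction to $\mathcal Q$.* A function $f$ interpolates $F$ if and only if $z(f)=z(F)$ and $f[t_1,\dots,t_i]=F[t_1,\dots,t_i]$ for $i\le r$. The latter equations can be met by adding a polynomial of degree less than $r$, which does not change $f^{(r)}$.

Also, $(i-1)!\,f[t_1,\dots,t_i]$ is a value of $f^{(i-1)}$ in $[0,1]$, and any two such values differ by at most $\|f^{(i)}\|_{L^2[0,1]}$. By downward induction on $i$, the lower-order terms in fact 2 may therefore be replaced by the squares of these divided differences. Hence

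$$\|F\|_U^2\asymp\sum_{i\le r}F[t_1,\dots,t_i]^2+\mathcal Q(z(F)).\tag{4.2}$$

Each $z_i(F)$ involves $r+1$ values of $F$. So it suffices to show that $\mathcal Q$ is equivalent to a form of width 2.

*Local dual functions.* We follow de Boor (1975). Fix a smooth function $\vartheta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put

$$f_i(t)=\frac{\ell_i}{r!}\,\vartheta\Big(\frac{t-t_i}{\ell_i}\Big)\prod_{j=1}^{r-1}(t-t_{i+j}),\qquad g_i=f_i^{(r)} .$$

The function $f_i$ vanishes at $t_j$ for $j<i+r$. At the points $t_j$ with $j>i$, it agrees with a polynomial of degree $r-1$. Thus $z_j(f_i)=0$ for $j\ne i$, and direct evaluation gives $z_i(f_i)=1$.

By Leibniz's rule, $g_i$ is supported in $I_i$, with $|g_i|\le C$ and $|g_i'|\le C/\ell_i$. Hence $\mathcal E(g_i)\le Cw_i$, where $w_i=\ell_i^{1-2\gamma}$. For any $x$ and $y$, at most $2r$ of the $g_i$ are nonzero at $x$ or at $y$. Therefore

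$$\mathcal E\Big(\sum_i\xi_ig_i\Big)\le2r\sum_i\xi_i^2\,\mathcal E(g_i)\le C\sum_iw_i\xi_i^2 .\tag{4.3}$$

*Relaxing the constraints.* Define the quadratic form

$$\mathcal R(z)=\min_g\Big\{\mathcal E(g)+\sum_iw_i\int B_i\,(g-z_i)^2\Big\}.$$

Replacing $g$ by $|g|$ shows that $\mathcal R(|z|)\le\mathcal R(z)$. It remains to prove $\mathcal R\asymp\mathcal Q$.

Given any $g$, put $\xi_i=z_i-\int B_ig$. Then $g+\sum_i\xi_ig_i$ meets the constraints in $\mathcal Q$, and $\xi_i^2\le\int B_i(g-z_i)^2$. So (4.3) gives $\mathcal Q\le C\mathcal R$.

Conversely, if $g$ meets the constraints, then $\int B_i(g-z_i)^2$ is the variance of $g$ under the density $B_i\le r/\ell_i$. For $\gamma>0$ this gives

$$w_i\int B_i(g-z_i)^2\le\frac{r^2}2\int_{I_i}\!\int_{I_i}\frac{\{g(x)-g(y)\}^2}{|x-y|^{1+2\gamma}}\,dx\,dy .$$

For $\gamma=0$ the left side is at most $r\int_{I_i}g^2$. Summing over $i$ gives $\mathcal R\le C\mathcal Q$. ∎

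To reach the exact order we need bounds for some bump functions. Fix a smooth $\chi$ that is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$. Let $p$ be a monic polynomial of degree at most $\mu$ whose zeros lie within distance $\ell\le1$ of a point $x$. By scaling,

$$\big\|p\,\chi((\cdot-x)/\ell)\big\|_{\mu'}\le C\ell^{\deg p+1/2-\mu'},\qquad0\le\mu'\le\mu+1.\tag{4.4}$$

**Lemma 8.** *Let $\mu=r+1/2$, so that $r\ge1$.*

*(a) Let $p$ be as above, of degree $r$, and let $2\ell\le\ell'\le1$. There is a smooth $\eta$ that equals 1 on $[x-\ell,x+\ell]$, vanishes outside $(x-\ell',x+\ell')$, and satisfies $\|p\eta\|_\mu^2\le C/\log(\ell'/\ell)$.*

*(b) Let $T$ and $T'$ each have $r+1$ points and diameter at least $\ell$, and let $T\cup T'$ have diameter $\ell'\le1$. Then*
$$f[T]^2\le C\log(e/\ell)\,\|f\|_\mu^2,\qquad(f[T]-f[T'])^2\le C\log(e\ell'/\ell)\,\|f\|_\mu^2 .$$

*Proof.* For (a), let $\eta$ be the average of $\chi_i=\chi((\cdot-x)/(2^i\ell))$ over $1\le i\le\log_2(\ell'/\ell)$. For $i\le j$, (4.4) gives

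$$|\langle p\chi_i,p\chi_j\rangle_\mu|\le\|p\chi_i\|_{\mu-1/2}\,\|p\chi_j\|_{\mu+1/2}\le C2^{-(j-i)/2}.$$

Summing over $i$ and $j$ proves (a).

For (b), we have $\|f^{(r)}\|_{1/2}\le\|f\|_\mu$. By fact 3, it suffices to bound $\|B_T\|_{-1/2}^2$ and $\|B_T-B_{T'}\|_{-1/2}^2$. Both Fourier transforms are bounded by 1 and have squared integral at most $2\pi r/\ell$. Their difference is bounded by $\ell'|\omega|$. Splitting the integrals at $|\omega|=1/\ell'$ and $|\omega|=1/\ell$ gives the two bounds. ∎

Since $1/\Omega^U_{xx}$ is a conditional variance, the next result says that a few points predict the value at $x$ as well as all of them do, up to a constant.

**Proposition 9.** *Let $d$ be the least integer greater than $\mu+1/2$. For every finite $U\subset[0,1]$ and $x\in U$, there is $T\subset U$ with $x\in T$, $|T|\le d$ and $\Omega^U_{xx}\le C\,\Omega^T_{xx}$.*

*Proof.* We may assume $|U|>d$. List the other points as $t_1,t_2,\dots$ in order of increasing distance from $x$. Note that $\Omega^T_{xx}$ is the least value of $\|f\|_\mu^2$ subject to $f(x)=1$ and $f=0$ on $T\setminus x$.

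*Case 1: $\mu-1/2$ is not an integer.* Put

$$\theta=\mu+\tfrac32-d\in(0,1),\qquad\Delta=|t_{d-1}-x|,\qquad p(t)=\prod_{i\le d-2}(t-t_i).$$

The function $p\,\chi((\cdot-x)/\Delta)/p(x)$ equals 1 at $x$ and vanishes on the rest of $U$. By (4.4), $\Omega^U_{xx}\le C\Delta^{-2\theta}/p(x)^2$.

Take $T=\{x,t_1,\dots,t_{d-1}\}$. Any $f$ admissible for $\Omega^T_{xx}$ has $|f[T]|=1/(\Delta|p(x)|)$. On the other hand, $f[T]$ is a difference of two values of $f^{(d-2)}/(d-2)!$ in the hull of $T$, divided by $\operatorname{diam}T\ge\Delta$. By fact 1, $f^{(d-2)}$ is Hölder of order $\theta$, so $|f[T]|\le C\Delta^{\theta-1}\|f\|_\mu$. Hence $\Omega^T_{xx}\ge c\Delta^{-2\theta}/p(x)^2$.

*Case 2: $\mu=r+1/2$, so that $d=r+2$.* Put

$$T_0=\{x,t_1,\dots,t_r\},\qquad\Delta=|t_r-x|,\qquad p(t)=\prod_{i\le r}(t-t_i).$$

For $y\in U\setminus T_0$, let $T_y=\{t_1,\dots,t_r,y\}$ have diameter $\ell_y$. Define

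$$\rho_y=\max\Big\{\frac{|y-x|}{\Delta},\frac{\Delta}{\ell_y}\Big\},\qquad\rho=\min\Big\{\frac1\Delta,\ \min_y\rho_y\Big\}\ge1 .$$

If $f$ is admissible for $T_0\cup y$, then $f[T_0]=1/p(x)$ and $f[T_y]=0$. The second bound of Lemma 8(b) applies with $\ell'/\ell\le2\rho_y^2$. The first bound applies to $T_0$ alone, with $\ell=\Delta$. Thus one of the sets $T=T_0$ or $T=T_0\cup y$ satisfies

$$\Omega^T_{xx}\ge c/\{p(x)^2\log(e\rho)\}.\tag{4.5}$$

We now prove a matching upper bound for $\Omega^U_{xx}$. If $\rho\le8$, use $p\,\chi((\cdot-x)/\Delta)/p(x)$ and (4.4).

Let $\rho>8$. Every $y\in U\setminus T_0$ is either *far*, with $|y-x|\ge\rho\Delta$, or *near*, with $\ell_y\le\Delta/\rho$. Let $\eta_1$ be the cutoff of Lemma 8(a) with centre $x$ and radii $2\Delta$ and $\rho\Delta\le1$. If no point is near, use $p\eta_1/p(x)$.

Otherwise $t_1,\dots,t_r$ and all near points lie within $\Delta/\rho$ of $t_r$. Let $\eta_2$ be the cutoff with centre $t_r$ and radii $\Delta/\rho$ and $\Delta$. Both cutoffs equal 1 at near points and 0 at far points, while $\eta_1(x)=1$ and $\eta_2(x)=0$. So we may use $p(\eta_1-\eta_2)/p(x)$.

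In every case $\Omega^U_{xx}\le C/\{p(x)^2\log(e\rho)\}$, which with (4.5) completes the proof. ∎

**Proposition 10.** *Conditions (L1) and (L2) hold for all finite $U\subset[0,1]$, with $\kappa=C$ and $d$ the least integer greater than $\mu+1/2$.*

*Proof.* Proposition 7 and Lemma 6(b) give (L1), and they give (L2) with order $2r+2$. We lower the order one point at a time.

Let $V$ be disjoint from $S$, with $|V|>d$, and put $U'=S\cup V$. Choose $x\in V$, and let $T$ be given by Proposition 9 for $U'$ and $x$. Choose $y\in V\setminus T$. Then

$$\Omega^{U'\setminus y}_{xx}\ge\Omega^T_{xx}\ge c\,\Omega^{U'}_{xx}.$$

By (4.1), the number $\varrho=\Omega^{U'}_{xy}/(\Omega^{U'}_{xx}\Omega^{U'}_{yy})^{1/2}$ therefore satisfies $1-\varrho^2\ge c$.

In the inner product given by $\Omega^{U'}$, the term subtracted in (4.1) is the squared projection onto $e_j$. The sum of the projections onto $e_x$ and $e_y$ has norm $1+|\varrho|$. Hence

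$$\Omega^{U'\setminus x}+\Omega^{U'\setminus y}\succeq(1-|\varrho|)\,\Omega^{U'}\succeq c\,\Omega^{U'}.\tag{4.6}$$

So, for any $F$, one of $x$ and $y$ can be removed from $V$ while $\|F\|^2_{S\cup V}$ decreases by at most a constant factor. At most $2r+2$ removals are needed. ∎

### 4.3. Proof of Theorem 5

*Setting (B1).* Rescale the B-splines to have integral 1, and put $t_j=(j-1)h$. For $v\in\mathbb R^J$, let $\hat v(\omega)=\sum_jv_je^{-i\omega t_j}$, which has period $2\pi/h$. The Fourier transform of $\sum_jv_j\phi_j$ is $\hat v\,\hat\phi_1$. Here $|\hat\phi_1|\le1$ everywhere, and $|\hat\phi_1(\omega)|\ge(2/\pi)^q$ for $|\omega|\le\pi/h$.

Since $\nu>1/2$, we also have $\sum_{l\in\mathbb Z}\{1+(\omega+2\pi l/h)^2\}^{-\nu}\le C(1+\omega^2)^{-\nu}$ on that interval. By (C2),

$$v^\top\Sigma v\asymp\int_{-\pi/h}^{\pi/h}|\hat v(\omega)|^2(1+\omega^2)^{-\nu}d\omega\asymp\Big\|\sum_jv_j\,\mathrm{ev}_{t_j}\Big\|_{-\nu}^2 .\tag{4.7}$$

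Apply Proposition 10 with $\mu=\nu$, and then Lemma 6(a).

*Setting (B2).* Let $\mu=\nu+q$ and $\mathcal H=\{f\in H^\mu:f^{(i)}(1)=0\text{ for }i<q\}$. After restriction to $[0,1]$, the map $f\mapsto f^{(q)}$ is an isomorphism from $\mathcal H$ onto $H^\nu$. For $f\in\mathcal H$, Taylor's formula gives $\int_0^1\phi_jf^{(q)}=(-1)^q(q-1)!\,f(\tau_j)$. By (C2) and duality, $\Sigma$ is equivalent to the matrix $\Gamma$ defined by

$$v^\top\Gamma v=\sup\Big\{\Big(\sum_jv_jf(\tau_j)\Big)^2:\ f\in\mathcal H,\ \|f\|_\mu\le1\Big\}.$$

This is the squared distance in $H^{-\mu}$ from $\sum_jv_j\mathrm{ev}_{\tau_j}$ to the span of the functionals $f\mapsto f^{(i)}(1)$, $i<q$.

For small $\varepsilon>0$, define $\Gamma_\varepsilon$ in the same way using evaluations on $D_\varepsilon=\{1-i\varepsilon:0\le i<q\}$. As $\varepsilon\to0$, the divided differences of orders $0,\dots,q-1$ on $D_\varepsilon$ converge in $H^{-\mu}$ to multiples of the derivative functionals, by dominated convergence. The limits are linearly independent, so $\Gamma_\varepsilon\to\Gamma$.

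The inverse of $(\Gamma_\varepsilon)_{UU}$ is the $U$-block of the matrix $\Omega^{U\cup D_\varepsilon}$ of Section 4.2. Proposition 10, with $D_\varepsilon$ added to $S$, therefore gives (L1) and (L2) for $\Gamma_\varepsilon$, with a constant free of $\varepsilon$. Both conditions pass to the positive definite limit $\Gamma$, and then to $\Sigma$.

*Setting (B3).* The matrix $(\Sigma_{UU})^{-1}$ is a Schur complement of $\Sigma^{-1}$, and Schur complements inherit diagonal dominance (Carlson and Markham, 1979). Lemma 6 gives the result with $\kappa=2$. ∎

### 4.4. Proofs of Theorems 1 and 2 and Corollary 3

In this subsection $\Omega^U$ is formed from $Z^\top Z$. Write $\mathbf Y=Z_KA+R+E$, where $A=(a_j)_{j\in K}$, the array $R$ is the centred contribution of $\alpha-\alpha^\circ$, and $E$ is the centred noise.

**The event.** The matrix $Z^\top Z$ is Wishart with $n-1$ degrees of freedom. The singular values of an $(n-1)\times u$ standard Gaussian matrix lie within $\sqrt u+x$ of $\sqrt{n-1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). For small $c_0$, a union bound shows that, with probability at least $1-\delta$,

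$$\tfrac n2\,\Sigma_{UU}\preceq Z_U^\top Z_U\preceq2n\,\Sigma_{UU}\qquad\text{whenever }|U|\le2N.\tag{4.8}$$

By Theorem 5 and Lemma 6(a), $Z^\top Z$ then satisfies (L1) and (L2) on these sets, with some $\kappa\le C$.

Let $P$ be a projection of rank at most $u$ that is determined by the covariates. Gaussian concentration gives $\|PE\|\le\sigma_0\sqrt u+\sigma_1x$ with probability at least $1-e^{-x^2/2}$. So $\|PE\|^2\le\lambda_0u$ with probability at least $1-(\delta/J)^u$. Note that $\sum_{u\ge1}\binom Ju(\delta/J)^u\le2\delta$. Hence, with probability at least $1-4\delta$, for all $T$ and all $j\in K$,

$$\|(P_{K\cup T}-P_K)E\|^2\le\lambda_0|T|,\qquad\|P_KE\|^2\le\lambda_0k,\qquad\|(P_K-P_{K\setminus j})E\|^2\le\lambda_0.\tag{4.9}$$

The same concentration inequality gives $\|R\|^2\le4nb^2$ with probability at least $1-\delta$. We work on the intersection of these events.

**Proof of Theorem 1.** Let $S$ be stable with $|S|\le N$. Put $U=S\cup K$, $k_1=|K\setminus S|$, $k_2=|S\setminus K|$, and

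$$D_1=\|(P_U-P_S)\mathbf Y\|^2,\qquad D_2=\|(P_U-P_K)\mathbf Y\|^2.$$

By (4.9),

$$D_2\le2\lambda_0k_2+8nb^2.\tag{4.10}$$

*Additions.* The array $F=Z^\top(I-P_S)\mathbf Y$ vanishes on $S$, and $\|F\|^2_{S\cup T}=\|(P_{S\cup T}-P_S)\mathbf Y\|^2$. By stability, this is at most $2d\lambda$ when $|T|\le d$. So (L2) gives

$$D_1\le2d\kappa\lambda k_1.\tag{4.11}$$

*Deletions.* Inverting (L1) gives $Z_U^\top Z_U\succeq\kappa^{-1}\operatorname{diag}(1/\Omega^U_{jj})$. Hence

$$\sum_{j\in U}\frac{\|\hat a_j^S-\hat a_j^K\|^2}{\Omega^U_{jj}}\le\kappa\|(P_S-P_K)\mathbf Y\|^2\le2\kappa(D_1+D_2).\tag{4.12}$$

Deleting $j$ from $S$ raises the residual sum of squares by $\|\hat a_j^S\|^2/\Omega^S_{jj}$. By stability, this is at least $\lambda/2$. Since $\hat a_j^K=0$ for $j\notin K$, (4.12) yields

$$\sum_{j\in S\setminus K}\frac{\Omega^S_{jj}}{\Omega^U_{jj}}\le\frac{4\kappa(D_1+D_2)}\lambda .$$

The matrix $\Omega^U-\Omega^S$ has rank $k_1$ and lies between $0$ and $\kappa\operatorname{diag}(\Omega^U)$. Normalizing by the diagonal of $\Omega^U$ and taking the trace gives

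$$\sum_{j\in S\setminus K}\Big(1-\frac{\Omega^S_{jj}}{\Omega^U_{jj}}\Big)\le\kappa k_1 .$$

Adding the last two inequalities, we obtain $k_2\le\kappa k_1+4\kappa(D_1+D_2)/\lambda$.

Now insert (4.10) and (4.11). If $\lambda\ge16\kappa\lambda_0$, the term in $k_2$ on the right is at most $k_2/2$ and can be absorbed. This gives

$$k_2\le C(k_1+nb^2/\lambda),\qquad D_1+D_2\le C(\lambda k_1+nb^2).\tag{4.13}$$

Finally, by (4.8) and (4.9),

$$\tfrac n2\|\hat\alpha_S-\alpha^\circ\|_X^2\le\|P_S\mathbf Y-Z_KA\|^2\le2\|(P_S-P_K)\mathbf Y\|^2+2\|P_K(R+E)\|^2\le C(k\lambda+nb^2).$$

The triangle inequality completes the proof. ∎

**Proof of Theorem 2.** Fix a level $\lambda'\ge\lambda$, and put $\Phi(S)=Q_{\lambda'}(S)-\|\mathbf Y-P_K\mathbf Y\|^2$. Then $\Phi(S)=D_1-D_2+\lambda'|S|$. Inequality (4.10) holds for sets of any size, so

$$\Phi(S)\ge\tfrac12\lambda'|S|-8nb^2\qquad\text{for all }S.$$

Suppose that the level starts at a set $S_0$ with $|S_0|\le N$ that is stable for $2\lambda'$. This is true at the first level. By (4.13), $\Phi(S_0)\le C'\lambda'\bar k$, where the constant $C'$ does not depend on the level.

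Each step lowers $\Phi$ by more than $\lambda'/2$. Therefore both the number of steps and the size of every visited set are at most $(2C'+16)\bar k$. By assumption this is at most $N$, so the argument applies again at the next level. Finding a step, or verifying that none exists, takes at most $2J^d$ fits. ∎

**Proof of Corollary 3.** Here $b=0$ and $R=0$. For $j\in K$, (4.9) gives

$$\|\hat a_j^K-a_j\|^2=\Omega^K_{jj}\,\|(P_K-P_{K\setminus j})E\|^2\le\lambda_0\,\Omega^U_{jj}.$$

By (4.8), $\Omega^U_{jj}\le2[\Sigma^{-1}]_{jj}/n$. By (4.12) and (4.13), there is a constant $C'$ with

$$\sum_{j\in K\setminus S}\|\hat a_j^K\|^2/\Omega^U_{jj}\le C'\lambda k_1.$$

If the constant in the signal condition is large enough, each of these $k_1$ terms exceeds $C'\lambda$. So $k_1=0$, and then $k_2=0$ by (4.13). Theorem 2 shows that a stable set of size at most $N$ exists, and hence $\widehat K=K$.

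For every $m$, the vector $P_K\langle\mathbf Y,\tilde\psi_m\rangle$ lies within $\sqrt{k\lambda_0}\,\|\tilde\psi_m\|$ of $Z_K\mathbf a^m$. The latter vector is zero for $m\notin M$. For $m\in M$, its norm exceeds $2\sqrt{k\lambda}\,\|\tilde\psi_m\|$ by (4.8) and the second signal condition. Thus $\widehat M=M$. ∎

### 4.5. Proof of Theorem 4

We use the normalization of Section 4.3, and $\Omega^T$ again refers to $\Sigma$. By stationarity and the computation leading to (4.7),

$$\Sigma_{jl}=\int_{-\pi/h}^{\pi/h}e^{i\omega(t_j-t_l)}w(\omega)\,d\omega,\qquad w(\omega)\asymp(1+\omega^2)^{-\nu}.$$

Let $v$ hold the coefficients of a difference of order $\lceil2\nu\rceil$ at consecutive indices, and put $V=\sum_jv_j\zeta_j$. Parseval's identity gives $\operatorname{Var}V\ge ch^{2\nu-1}$.

The covariances $F_j=\operatorname{Cov}(\zeta_j,V)$ are the values at $t_j$ of

$$f(t)=\int_{-\pi/h}^{\pi/h}e^{i\omega t}\,\hat v(\omega)\,w(\omega)\,d\omega .$$

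Since $|\hat v(\omega)|\le|h\omega|^{\lceil2\nu\rceil}$, the integrand is bounded by $Ch^{2\nu}$. Hence, for $i<d$,

$$\sup|f^{(i)}|\le Ch^{2\nu-i-1},\qquad\|f^{(i)}\|_{L^2(\mathbb R)}^2\le Ch^{4\nu-2i-1}.\tag{4.14}$$

The variance of $V$ explained by $(\zeta_j)_{j\in T}$ is $\|F\|_T^2$. We claim that

$$\|F\|_T^2\le C\operatorname{Var}(V)/G\qquad\text{for }|T|\le d.\tag{4.15}$$

We may assume $|T|=d$. By (4.7), it suffices to interpolate $f$ at the corresponding points by a function with small $H^\nu$ norm. Take the Newton interpolating polynomial, and multiply each of its terms by a cutoff that equals 1 at these points.

If $d<\nu+1/2$, use a fixed cutoff. By (4.14), the squared norm is at most $Ch^{4\nu-2d}$, which proves (4.15).

If $d=\nu+1/2=r+1$, then $\operatorname{Var}V\ge ch^{2r}$. With a fixed cutoff, the terms of degree less than $r$ have squared norm at most $Ch^{2r+2}$. Let $\ell\ge h$ be the diameter of the points. By fact 3 and (4.14), the squared leading coefficient is at most $Ch^{2r+1}/\ell$. For this term use the cutoff of Lemma 8(a) with $\ell'=1$, or a fixed cutoff if $\ell>1/4$. Its squared norm is at most

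$$\frac{Ch^{2r+1}}{\ell\log(e/\ell)}\le\frac{Ch^{2r}}{\log(e/h)},$$

because $\ell\log(e/\ell)$ increases on $(0,1]$. This again proves (4.15).

Now let $\alpha(s,t)$ be the multiple of $\sum_jv_j\phi_j(s)\psi_1(t)$ with $\|\alpha\|_X^2=c\min(G,N)\lambda/n$. For each $T$ with $|T|\le d$, split the signal into its population regression on the scores in $T$ and a remainder that is independent of those scores.

By (4.8) and (4.15), the first part has squared sample norm at most $Cn\|\alpha\|_X^2/G$. The union bound used for (4.9) shows that, with probability at least $1-4\delta$, the following hold for all such $T$: the projected remainder has squared norm at most $6\|\alpha\|_X^2|T|\log(J/\delta)$, and $\|P_TE\|^2\le\lambda_0|T|$. For small $c$ it follows that

$$\|P_T\mathbf Y\|\le\tfrac12\sqrt{\lambda|T|}+\sqrt{\lambda_0|T|}\le\sqrt{\lambda|T|}.$$

So no step from the empty set lowers $Q_{\lambda'}$ for any $\lambda'\ge\lambda$. ∎

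## 5. Discussion

For Gaussian covariates satisfying (C2), the condition number need not enter the accuracy of spline basis selection. Ill-posedness determines instead how many functions must be allowed to enter together. For equally spaced B-splines, this number is the least integer above $\nu+1/2$. It is two for an Ornstein–Uhlenbeck covariate and three for the Matérn covariate with $\nu=2$.

The results have several limits. The running time contains the factor $J^d$, so the method is practical only for moderate $\nu$. The constants are not optimized, the penalty requires bounds on the noise level and on the constants in (C2), and we report no simulations. Theorem 4 concerns stepwise methods in (B1) and is not a lower bound for all algorithms. We have not shown that the order in (B2) is the least possible.

Gaussianity enters the positive results only through the event constructed in Section 4.4. For other covariances, the remaining task is to verify (L1) and (L2). Smooth covariates indexed by a region of the plane are a natural next case. There the task becomes a problem of Sobolev extension in the sense of Fefferman et al. (2014), and the one-dimensional construction in Proposition 7 is no longer available.

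## Selected references

AXIOTIS, K. and SVIRIDENKO, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, **22**.

BOMAN, E. G., CHEN, D., PAREKH, O. and TOLEDO, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, **405** 239–248.

CARLSON, D. and MARKHAM, T. L. (1979). Schur complements of diagonally dominant matrices. *Czechoslovak Mathematical Journal*, **29** 246–251.

CHANDRASEKARAN, G., MEKA, R. and STAVROPOULOS, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

DAS, A. and KEMPE, D. (2008). Algorithms for subset selection in linear regression. *Proceedings of STOC*.

DAS, A. and KEMPE, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *Proceedings of ICML*.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

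DE BOOR, C. (1975). How small can one make the derivatives of an interpolating function? *Journal of Approximation Theory*, **13** 105–116.

DE BOOR, C. (2001). *A Practical Guide to Splines*, revised ed. Springer.

FEFFERMAN, C., ISRAEL, A. and LULI, G. K. (2014). Sobolev extension by linear operators. *Journal of the American Mathematical Society*, **27** 69–145.

FOSTER, D., KARLOFF, H. and THALER, J. (2015). Variable selection is hard. *Proceedings of COLT*. arXiv:1412.4832.

HAN, K. and SHIN, H. Functional linear regression for functional response via sparse basis selection. Manuscript.

HAZIMEH, H. and MAZUMDER, R. (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Operations Research*, **68** 1517–1537.

KELNER, J., KOEHLER, F., MEKA, R. and MOITRA, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *Advances in Neural Information Processing Systems*, **33**.

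KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2021). On the power of preconditioning in sparse linear regression. *Proceedings of FOCS*.

LIN, H., MIRROKNI, V. and WOODRUFF, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, **57** 6976–6994.

STEIN, M. L. (2002). The screening effect in kriging. *The Annals of Statistics*, **30** 298–323.

TRIEBEL, H. (1983). *Theory of Function Spaces*. Birkhäuser.

ZHANG, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, **57** 4689–4708.

ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, **11** 752–799.
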